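# Behavioral pricing of long-term swing options under bounded price densities: a cube-root law and a polynomial simulation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The behavioral price of a swing option is the smallest strike the seller can accept, given the buyer's optimal reaction. On scenario trees this bilevel problem is discontinuous in the strike, and its size grows exponentially with the number $T$ of delivery days. We study it without trees, for bounded prices whose day-ahead forecast has a conditional density at most $M$. The dependence on the past and the number of risk factors are arbitrary.

We prove that any two optimal exercise policies differ by $O(T^{2/3})$ daily volumes in expectation, also for a buyer with bounded risk aversion. For a seller with bounded balancing costs, the acceptability per day is therefore determined up to $O(T^{-1/3})$. This exponent is sharp.

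If the density is also at least $m>0$ and the buyer is risk neutral, we compute the exercise policy to any accuracy $\varepsilon$ above a constant times $T^{-1/3}$ from $\varepsilon^{-O(M/m)}$ simulated paths, independently of $T$. For a seller who chooses finitely many hedging or dispatch parameters, polynomially many simulations then give the behavioral price, up to $\varepsilon$ in the acceptability level.

## 1 Introduction

### 1.1 Swing options and behavioral prices

The holder of a swing option nominates a quantity of energy each day and pays a fixed strike per unit. Both the daily and the total quantity are restricted. In an illiquid market the seller's risk depends on these nominations, which in turn depend on the strike. Finding the lowest acceptable strike is thus a stochastic bilevel problem, with the seller at the upper level [UL] and the buyer at the lower level [LL]. The model goes back to [13, 14].

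Gross and Pflug [11] added the seller's portfolio and gave a finite algorithm on scenario trees. They showed that the acceptable strikes can form a disconnected set.

### 1.2 Long delivery periods

Three questions remain open in [11]. The main one is computational: actual contracts run for years with daily nominations, which no scenario tree can resolve. Second, the experiments in [11] suggest that the seller's acceptability becomes smoother in the strike as the problem grows. Third, the buyer is taken to be risk neutral because the true preferences are unknown, and the effect of this choice is not quantified.

Approximating the [LL] *value* does not by itself settle these questions. The seller needs the [LL] *policy*, and two policies of equal value to the buyer may have very different costs for the seller.

### 1.3 Earlier work

Linear bilevel pricing is NP-hard even with a single price variable [18]. For single-level multistage problems, the standard bounds on the size of sampled trees are exponential in $T$ [17]. Multilevel estimators for $T$ nested expectations with Lipschitz integrands use $O(\varepsilon^{-2}\log^{2T-2}(1/\varepsilon))$ scenarios [16].

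The closest results are those of Cetin, Chen and Goldberg [4] and of Zhang and Jaillet [19]. They allow general dependence and reach accuracy $\varepsilon$ per day with an effort per decision that is independent of $T$. They need no densities and treat more general constraints. Their general bounds are exponential in a power of $1/\varepsilon$ and concern the objective value. We know of no earlier bound that is polynomial in $1/\varepsilon$ and independent of $T$ for firm volume constraints and general dependence on the past.

Several of our tools are known.

- Martingale shadow prices are standard; see [1] for bid-price controls.
- The recursion of Sect. 4.1 is a discrete, non-Markovian version of the singular forward-backward systems used for emission markets. Its Lipschitz bound corresponds to the gradient bound of Carmona and Delarue [3]. Numerical schemes for such systems are studied in [5].
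- Solving forward-backward systems on successive short intervals goes back at least to [6].
- Multilevel sampling is due to Heinrich [12] and Giles [10]. Its recursive use for fixed-point equations follows [7].

### 1.4 Contribution and structure of the article

Section 2 states the model: bounded prices, conditional densities between $m$ and $M$, and bounded balancing costs. In the basic case, where the density bounds hold from one day to the next, we prove the following.

- For $m\ge0$ and bounded risk aversion, the acceptability is determined up to $O(T^{-1/3})$. Up to this error it is Hölder continuous in the strike, and Lipschitz for a risk neutral buyer (Theorem 1).
- The optimistic and pessimistic prices can differ by a constant times $T^{-1/3}$, even with $m>0$ (Theorem 2).
- If $m>0$ and prices have short memory, all buyers with bounded risk aversion follow the same explicit rule, up to this error (Theorem 3).
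- If $m>0$ and the buyer is risk neutral, $\varepsilon^{-O(M/m)}$ simulations give the [LL] policy for every $\varepsilon$ above a constant times $T^{-1/3}$. For a finite-dimensional [UL] decision, this solves the pricing problem up to $\varepsilon$ in acceptability (Theorem 4). Short memory is not required.

Section 3 contains the first three results and Sect. 4 the algorithm. The idea behind the algorithm is that price noise reduces the effective depth of the problem from $T$ stages to $O((M/m)\log(1/\varepsilon))$ blocks. Each block multiplies the cost by a constant.

## 2 The behavioral pricing problem without a tree

### 2.1 Preliminaries: prices, information and simulation

The risk factors $\xi_1,\dots,\xi_{T+1}$ take values in standard Borel spaces. Put $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, with $\mathcal F_0$ trivial. We fix transition kernels, so that conditional expectations are defined for every history.

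The volume for day $t$ is nominated knowing $\mathcal F_t$. The spot price $S_t\in[0,1]$ is $\mathcal F_{t+1}$-measurable, and $X_t=E[S_t\mid\mathcal F_t]$ is its forecast.

We group the days into $n$ consecutive periods $I_1,\dots,I_n$ of $w$ days each, so that $T=nw$. The basic case is $w=1$. Put $\mathcal H_i=\mathcal F_{(i-1)w}$ for $1\le i\le n+1$.

**Standing assumption.** Given any history before period $i$, the forecast on a day drawn uniformly from $I_i$ has a density $f_i$ on $[0,1]$ with

$$m\le f_i\le M. \tag{1}$$

Here $0\le m\le1\le M$. We write $F_i(\theta)=\int_\theta^1f_i$, which is an $\mathcal H_i$-measurable random function.

For example, (1) holds with $w=1$ if $X_t=\psi_t(\xi_1,\dots,\xi_{t-1},U_t)$, where $U_t$ is uniform and independent of the past, and $\psi_t$ maps $[0,1]$ onto itself in its last argument with slopes in $[1/M,1/m]$. No regularity in the other arguments is needed beyond measurability.

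Our algorithm accesses the model only by simulation. One *draw* supplies a random continuation of a given history, including its forecasts, together with a uniform random index if one is needed.

### 2.2 The buyer's problem

A *policy* is an adapted process $y$ with values in $[0,1]$. A positive minimal daily volume would only add a fixed forward position to both portfolios. For a strike $k\in[0,1]$, the volume and the profit per day are

$$Q(y)=\frac1T\sum_ty_t,\qquad G_k(y)=\frac1T\sum_ty_t(S_t-k).$$

The policy is *feasible* if $\ell\le Q(y)\le u$ almost surely, where $0\le\ell\le u\le1$. We compare policies by

$$d(y,y')=E\,\frac1T\sum_t|y_t-y'_t|.$$

Every policy has a feasible *repair*. Put $Q_t=T^{-1}\sum_{s\le t}y_s$ and $b_t=\ell-1+t/T$, and replace $Q_t$ by $\min\{\max\{Q_t,b_t\},u\}$. The new process is adapted, starts at $0$, has increments in $[0,1/T]$ and ends in $[\ell,u]$. Note that $Q_t-b_t$ is nonincreasing. If $Q(y)\ge\ell$, the repair therefore only removes volume, in total $(Q(y)-u)^+$. Otherwise it only adds volume, in total $\ell-Q(y)$.

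The buyer solves

$$\text{[LL]}\qquad\max_{y\text{ feasible}}\ \min_{Z\in\mathcal Z}\ \{E[Z\,G_k(y)]+\beta(Z)\}. \tag{2}$$

Here $\mathcal Z\subset L^2$ is a nonempty closed convex set of densities with $EZ=1$ and $1/\gamma\le Z\le\gamma$. The function $\beta$ is finite, convex and lower semicontinuous. This is what we mean by *bounded risk aversion*.

The risk neutral buyer has $\gamma=1$. Convex combinations of the expectation, with positive weight, and an average value-at-risk are also covered. A bounded portfolio payoff $H$ of the buyer enters through $\beta(Z)=E[ZH]$.

A *$\delta$-response* is a feasible policy whose objective value is within $\delta$ of the optimum. A *best response* is a $0$-response.

### 2.3 The seller's problem

The seller chooses $x$ from a nonempty set $\mathcal X$ that does not depend on $y$. The resulting payoff $Y(x,k,y)$ is a measurable function of the scenario and of the nominations in that scenario. We assume, after a change of the currency unit, that in every scenario

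$$|Y|\le1,\qquad|Y(x,k,y)-Y(x,k',y')|\le|k-k'|+\frac1T\sum_t|y_t-y'_t|. \tag{3}$$

Thus a change in the nominations can be balanced at bounded cost per unit. Bid-ask spreads are covered, while hard limits on market depth must be replaced by finite charges. In Sect. 3, $x$ may be a complete adapted strategy for storages, supply contracts and hedges.

With the average value-at-risk at level $\alpha\in(0,1]$ in the form of [15], the [UL] acceptability is

$$\Phi(k,y)=\sup_{x\in\mathcal X,\ a\in[-1,1]}\Big\{a-\frac1\alpha E\big(a-Y(x,k,y)\big)^+\Big\}. \tag{4}$$

By (3),

$$|\Phi(k,y)-\Phi(k',y')|\le\big(|k-k'|+d(y,y')\big)/\alpha. \tag{5}$$

Let $\Phi^+(k)$ and $\Phi^-(k)$ be the supremum and infimum of $\Phi(k,y)$ over the best responses at $k$. The optimistic and pessimistic behavioral prices at level $\rho$ are

$$k^{\rm opt}(\rho)=\inf\{k\in[0,1]:\Phi^+(k)\ge\rho\},\qquad k^{\rm pes}(\rho)=\inf\{k\in[0,1]:\Phi^-(k)\ge\rho\},$$

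with $\inf\emptyset=\infty$.

Below, $C$ denotes constants that depend only on $M$ and $\gamma$, and on $m>0$ and a variance bound $K$ where these are assumed.

## 3 Properties of the [LL] response

### 3.1 Shadow prices

We use the following minimax theorem [8, Ch. VI, Prop. 2.1]. Consider a real function on a product of nonempty bounded closed convex subsets of Hilbert spaces. If it is concave and upper semicontinuous in one variable, and convex and lower semicontinuous in the other, then it has a saddle point.

Fix $k$, and let $Z$ be the density in a saddle point of (2). Write $P^Z$ and $E^Z$ for the corresponding measure and expectation. Let $V$ be the maximum of $E^ZG_k$ over the feasible policies. The optimal value of (2) is $V+\beta(Z)$, so every $\delta$-response satisfies

$$V-E^ZG_k(y)\le\delta. \tag{6}$$

Under $P^Z$, assumption (1) holds for the same variables $X_t$, with $m'=m/\gamma^2$ and $M'=\gamma^2M$. Put

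$$X^Z_t=E^Z[S_t\mid\mathcal F_t],\qquad\sigma(\lambda)=\max\{\ell(\lambda-k),\,u(\lambda-k)\}.$$

**Proposition 1** *There is an $\mathcal F_T$-measurable $\lambda$ with values in $[0,1]$ such that, with $\lambda_t=E^Z[\lambda\mid\mathcal F_t]$, every feasible $y$ satisfies*

$$V-E^ZG_k(y)=\frac1T\sum_tE^Z\big[(X^Z_t-\lambda_t)^+-y_t(X^Z_t-\lambda_t)\big]+E^Z\big[\sigma(\lambda)-(\lambda-k)Q(y)\big]. \tag{7}$$

*All integrands on the right are nonnegative.*

*Proof* Consider

$$L(y,\lambda)=E^Z\big[G_k(y)+\sigma(\lambda)-(\lambda-k)Q(y)\big]$$

for all policies $y$, feasible or not, and all $\mathcal F_T$-measurable $\lambda\in[0,1]$. Pointwise minimization gives

$$\min_\lambda L(y,\lambda)=E^Z\big[G_k(y)-(1-k)(Q(y)-u)^+-k(\ell-Q(y))^+\big].$$

Since $-k\le S_t-k\le1-k$, the repair of $y$ earns at least this amount. The saddle value of $L$ is therefore $V$. For the multiplier $\lambda$ of a saddle point,

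$$V=\max_yL(y,\lambda)=\frac1T\sum_tE^Z(X^Z_t-\lambda_t)^++E^Z\sigma(\lambda).$$

Subtracting $E^ZG_k(y)$ gives (7). Nonnegativity follows from $y_t\in[0,1]$ and $Q(y)\in[\ell,u]$. $\square$

Put $\Lambda_i=E^Z[\lambda\mid\mathcal H_i]$. For $t\in I_i$, define $e_t$ by

$$X^Z_t-\lambda_t=X_t-\Lambda_i+e_t.$$

The threshold $\Lambda_i$ is known before period $i$, so the density bounds apply to it. The corrections $e_t$ are small on average:

$$\frac1T\sum_tE^Ze_t^2\le\frac{4\gamma^4}{n}. \tag{8}$$

To see this, note that $E^Z(\lambda_t-\Lambda_i)^2\le E^Z(\Lambda_{i+1}-\Lambda_i)^2$. By orthogonality of martingale increments, these terms sum over $t$ to at most $w$. Next, with $Z_t=E[Z\mid\mathcal F_t]$,

$$X^Z_t-X_t=E[(Z_{t+1}-Z_t)S_t\mid\mathcal F_t]/Z_t.$$

Hence $\sum_tE^Z(X^Z_t-X_t)^2\le\gamma^3EZ^2\le\gamma^4$. The left side of (8) is thus at most $2(w+\gamma^4)/T\le4\gamma^4/n$.

### 3.2 The cube-root law

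**Theorem 1** *Assume (1), possibly with $m=0$, and fix a buyer of the form (2). If $y$ and $y'$ are $\delta$-responses at $k$ and $k'$, then*

$$d(y,y')\le C\big(n^{-1/3}+\sqrt\delta+|k-k'|^{1/2}\big).$$

*For a risk neutral buyer, $|k-k'|^{1/2}$ can be replaced by $|k-k'|$. For every seller satisfying (3), the same bounds hold for $\alpha\,|\Phi(k,y)-\Phi(k',y')|$. In particular,*

$$k^{\rm opt}(\rho)\le k^{\rm pes}(\rho)\le k^{\rm opt}(\rho+Cn^{-1/3}/\alpha).$$

*Proof* Let $y^\Lambda_t=1\{X_t>\Lambda_i\}$ for $t\in I_i$, and let $h>0$. Suppose that $|X_t-\Lambda_i|>2h$ and $|e_t|\le h$. Then $X^Z_t-\lambda_t$ has the sign of $X_t-\Lambda_i$ and modulus at least $h$. The $t$-th integrand in (7) is then at least $h|y_t-y^\Lambda_t|$.

The remaining days are controlled by the density bound and by (8). Together with (6), this gives

$$d(y,y^\Lambda)\le\gamma\Big(\frac\delta h+4M'h+\frac{4\gamma^4}{nh^2}\Big).$$

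Take $h=n^{-1/3}+\sqrt\delta$. The policy $y^\Lambda$ does not depend on $y$, so any two $\delta$-responses at $k$ are within distance $C(n^{-1/3}+\sqrt\delta)$.

Since $|G_k-G_{k'}|\le|k-k'|$, the policy $y'$ is a $(\delta+2|k-k'|)$-response at $k$. This proves the first bound.

For a risk neutral buyer, put $d=d(y,y')$. Then

$$EG_k(y)-EG_k(y')\le EG_{k'}(y)-EG_{k'}(y')+|k-k'|d\le\delta+|k-k'|d.$$

So $y'$ is a $(2\delta+|k-k'|d)$-response at $k$, and

$$d\le C\big(n^{-1/3}+\sqrt\delta+\sqrt{|k-k'|d}\big).$$

Solving for $d$ gives the second bound. The statements on the seller follow from (5). $\square$

*Remark 1* Some bound on the densities is needed. If $X$ is a martingale and $\ell=u$, every feasible policy is optimal for a risk neutral buyer.

*Remark 2* Theorem 1 confirms, under (1) and (3), the smoothing conjectured in [11, Sect. 3.4]. It does not make the acceptable set connected. Take a risk neutral buyer, $\ell=0$, $u=1$, $\alpha=1$ and independent uniform prices $S_t=X_t$. For

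$$Y=\frac1{3T}\sum_ty_t\big(k-X_t-c(X_t)\big),\qquad|c|\le2,$$

the acceptability has derivative $(1-k+c(k))/3$ almost everywhere. Every $\frac13$-Lipschitz function that vanishes at $1$ arises in this way.

### 3.3 The exponent is sharp

**Theorem 2** *There is $c_0>0$ with the following property. For every sufficiently large $T$ divisible by $20$, there is an instance with $w=1$, $m=1/2$, $M=3/2$, $\alpha=1$, a risk neutral buyer and a seller satisfying (3), such that $\Phi^+(k)-\Phi^-(k)\ge c_0T^{-1/3}$ for all $k$. Both prices at level $0$ are finite, and*

$$k^{\rm pes}(0)-k^{\rm opt}(0)\ge c_0T^{-1/3}.$$

*Proof* Let $\ell=u=1/2$, so that the best responses do not depend on $k$. Let $\xi_t=X_t=S_t$, $T_1=T/20$ and $h=T^{-1/3}/4\le1/100$.

*First phase.* For $t\le T_1$ the prices are independent and uniform. We define a process $\mu_t$, with $\mu_0=1/2$, and a set of *tie days*.

Day $t$ is *eligible* if $|\mu_{t-1}-1/2|\le1/25$ and $t-1$ has the same parity as the number of earlier tie days. An eligible day is a tie day if $|X_t-\mu_{t-1}|\le h$. Put $\mu_t=X_t$ on tie days and $\mu_t=\mu_{t-1}$ otherwise. Tie days are thus alternately odd and even, starting with an odd day.

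The process $\mu$ is a martingale with values in $[0.45,0.55]$, and

$$E(\mu_{T_1}-1/2)^2\le\tfrac23T_1h^3=1/1920.$$

By Kolmogorov's inequality, it stays within $1/25$ of $1/2$ with probability at least $2/3$. On that event at least one of any two consecutive days is eligible. An eligible day becomes a tie day with conditional probability $2h$. The number $N$ of tie days therefore satisfies

$$EN\ge\tfrac43h\lfloor T_1/2\rfloor,$$

which is of order $T^{2/3}$.

Let $N^+$ count the days $t\le T_1$ with $X_t>\mu_t$, and put $r=T/2-N^+-\lfloor N/2\rfloor$. Then $0.45T\le r\le0.5T$.

*Second phase.* The remaining $T_2=19T/20$ prices are conditionally independent with density $1+b(2x-1)$. The parameter $b\in[-1/2,1/2]$ will depend on the first phase.

Let $W_b(s)$ be the maximal expected value of $\sum y_tX_t$ in this phase when $\sum y_t=s$. It is continuous in $b$. It is concave in $s$ and affine between consecutive integers, because each backward step of dynamic programming preserves these properties (cf. [2]).

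For $p\in(0,1)$, let $x_b(p)$ be the price exceeded with probability $p$. Then

$$W_b(pT_2)/T_2\to p\,x_b(p)+E\big(X-x_b(p)\big)^+.$$

Indeed, the right side is an upper bound, and the repaired rule $1\{X_t>x_b(p)\}$ attains it up to $O(T^{-1/2})$. The limit has derivative $x_b(p)$. By concavity, the one-sided slopes of $W_b$ at $pT_2$ converge to $x_b(p)$.

We have $r/T_2\in[9/19,10/19]$. For $b=1/2$, $P(X>0.55)>0.57>10/19$. For $b=-1/2$, $P(X>0.45)<0.43<9/19$. Since the slopes are monotone in $r$, for large $T$ the intermediate value theorem gives, for every first-phase history, a $b$ with

$$W_b(r)-W_b(r-1)=\mu_{T_1}.$$

We choose the smallest such $b$. Then $\mu_{T_1}$ is a supergradient of $W_b$ at both $r$ and $r-1$, and (1) holds.

*Two best responses.* By the supergradient inequality and the martingale property, every feasible policy satisfies

$$E\sum_{t\le T}y_tX_t\le E\sum_{t\le T_1}y_t(X_t-\mu_t)+E\big[W_b(r)+\mu_{T_1}(T/2-r)\big]. \tag{9}$$

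The last term does not depend on the policy.

In the first phase, let $y^{\rm odd}$ exercise exactly on the days with $X_t>\mu_t$ and on the odd tie days. Define $y^{\rm even}$ likewise with the even tie days. Both continue optimally. They leave the volume $r$ or $r-1$ for the second phase, so they attain equality in (9). They also maximize its right side, because $X_t=\mu_t$ on tie days. Both are thus best responses.

*The seller.* Let $c_t=1$ on odd days $t\le T_1$ and $c_t=0$ otherwise, and put

$$Y=\frac1{2T}\sum_ty_t(k-S_t-c_t).$$

Then $\Phi(k,y^{\rm even})-\Phi(k,y^{\rm odd})=E\lceil N/2\rceil/(2T)\ge c_0T^{-1/3}$.

For a best response, $\Phi(k,y)=k/4-R(y)/2$, where $R(y)=E\,T^{-1}\sum_ty_t(X_t+c_t)$. Using $y_tX_t\le\frac23y_t+(X_t-\frac23)^+$ and $M=3/2$, we get

$$0\le R(y)\le\tfrac13+\tfrac1{12}+\tfrac1{20}<\tfrac12.$$

Both $\Phi^+$ and $\Phi^-$ therefore have slope $1/4$ and vanish at a point of $[0,1]$. The claim on the prices follows. $\square$

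### 3.4 Comparison with threshold rules

The next result identifies the best responses without solving [LL]. We write $y_{(i)}=w^{-1}\sum_{t\in I_i}y_t$.

**Proposition 2** *Assume $m>0$, and let $k$ and $Z$ be as in Sect. 3.1. Let $\theta_1,\dots,\theta_{n+1}\in[0,1]$ be a $P^Z$-martingale for $(\mathcal H_i)$, and put $\hat y_t=1\{X_t>\theta_i\}$ for $t\in I_i$. Let $\varphi_i\in[0,1]$ be $\mathcal H_i$-measurable, let $q=n^{-1}\sum_{i\le n}\varphi_i$, and let $\eta\ge0$. Suppose that*

*(i) $E^Z\big(\sum_{i\in I}(\hat y_{(i)}-\varphi_i)\big)^2\le K|I|$ for every interval $I$ of periods;*

*(ii) the following implications hold:*

$$\theta_{n+1}>k\Rightarrow q\ge u,\qquad\theta_{n+1}<k\Rightarrow q\le\ell,$$

$$\theta_{n+1}<1\Rightarrow q\le u+\eta,\qquad\theta_{n+1}>0\Rightarrow q\ge\ell-\eta.$$

*Then every best response $y$ at $k$ satisfies $d(y,\hat y)\le C(n^{-1/3}+\sqrt\eta)$.*

*Proof* All expectations in this proof are under $P^Z$. Put

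$$\Delta_i=\Lambda_i-\theta_i,\qquad A^2=\frac1n\sum_{i\le n}E\Delta_i^2.$$

The process $\Delta$ is a martingale with $|\Delta_i|\le1$.

*Terminal condition.* By (6) and (7), $Q(y)=u$ on $\{\lambda>k\}$ and $Q(y)=\ell$ on $\{\lambda<k\}$. Suppose that $\lambda>\theta_{n+1}$. If $\lambda>k$, then $Q(y)=u\ge q-\eta$. Otherwise $\theta_{n+1}<k$, and $Q(y)\ge\ell\ge q$. The case $\lambda<\theta_{n+1}$ is symmetric. Hence

$$\Delta_{n+1}\big(Q(y)-q\big)\ge-\eta. \tag{10}$$

We decompose $y_{(i)}-\varphi_i=D_i+\zeta_i$, where $D_i=E[y_{(i)}-\hat y_{(i)}\mid\mathcal H_i]$.

*The predictable part.* Put

$$r_i=\frac1w\sum_{t\in I_i}E\big[|y_t-y^\Lambda_t|\,\big|\,\mathcal H_i\big],\qquad s_i=\frac1w\sum_{t\in I_i}E[e_t^2\mid\mathcal H_i].$$

By (7), $y_t\ne y^\Lambda_t$ implies $|X_t-\Lambda_i|\le|e_t|$ almost surely. Thus $r_i\le2M'h+s_i/h^2$ for every $h>0$, which gives $r_i\le3M's_i^{1/3}$. Jensen's inequality and (8) yield

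$$\frac1n\sum_iEr_i^2\le Cn^{-2/3}. \tag{11}$$

The lower density bound gives

$$\Delta_i\,E[y^\Lambda_{(i)}-\hat y_{(i)}\mid\mathcal H_i]\le-m'\Delta_i^2.$$

Since $E[\Delta_{n+1}D_i]=E[\Delta_iD_i]$, the Cauchy–Schwarz inequality shows that

$$\frac1n\sum_iE[\Delta_{n+1}D_i]\le-m'A^2+Cn^{-1/3}A. \tag{12}$$

*The noise.* The variable $\zeta_i$ is $\mathcal H_{i+1}$-measurable. It is the sum of $\hat y_{(i)}-\varphi_i$ and a martingale difference with variance at most $1$. Therefore $E(\sum_{i\in I}\zeta_i)^2\le K'|I|$ for all intervals $I$, where $K'=2K+2$.

Split $\{1,\dots,n-1\}$ into the intervals $B_j=\{i\ge1:2^j\le n-i<2^{j+1}\}$. At most $1+\log_2n$ of them are nonempty. For a nonempty $B_j$, put $i^*=n+1-2^j$. The sum of the $\zeta_i$ over $B_j$ is $\mathcal H_{i^*}$-measurable. Since $E\Delta_i^2$ is nondecreasing in $i$, we have $E\Delta_{i^*}^2\le nA^2/2^j$. Consequently

$$\Big|E\Big[\Delta_{n+1}\sum_{i\in B_j}\zeta_i\Big]\Big|=\Big|E\Big[\Delta_{i^*}\sum_{i\in B_j}\zeta_i\Big]\Big|\le A\sqrt{K'n}.$$

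The index $i=n$ contributes at most $\sqrt{K'}$. As $(1+\log_2n)/\sqrt n\le Cn^{-1/3}$, we obtain

$$\frac1n\sum_iE[\Delta_{n+1}\zeta_i]\le Cn^{-1/3}A+C/n. \tag{13}$$

Together, (10), (12) and (13) give $m'A^2\le\eta+Cn^{-1/3}A+C/n$. Hence $A\le C(n^{-1/3}+\sqrt\eta)$. Finally,

$$d(y,\hat y)\le\gamma\Big(\frac1n\sum_iEr_i+M'A\Big),$$

and (11) completes the proof. $\square$

A first application concerns the buyer's unknown preferences. We say that prices have *short memory* if, for every constant $\theta$ and every interval $I$ of periods,

$$\operatorname{Var}\Big(\sum_{i\in I}\frac1w\sum_{t\in I_i}1\{X_t>\theta\}\Big)\le K|I|.$$

This holds, for example, if the strong mixing coefficients of $X$ are summable.

**Theorem 3** *Assume (1) with $m>0$, and short memory. Put $\bar F(\theta)=T^{-1}\sum_tP(X_t>\theta)$, and let $\bar\theta$ be the median of $\bar F^{-1}(u)$, $k$ and $\bar F^{-1}(\ell)$. Let $\hat y_t=1\{X_t>\bar\theta\}$. Then every best response $y$ at $k$ of every buyer of the form (2) satisfies*

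$$d(y,\hat y)\le Cn^{-1/3}.$$

*Under (3), it follows that $|\Phi(k,y)-\Phi(k,\hat y)|\le Cn^{-1/3}/\alpha$.*

*Proof* A constant is a martingale under every $P^Z$. Apply Proposition 2 with $\theta_i=\bar\theta$, $\varphi_i=EF_i(\bar\theta)$ and $\eta=0$. Condition (i) holds with the constant $\gamma K$. Moreover, $q=\bar F(\bar\theta)$ lies in $[\ell,u]$. It equals $u$ if $\bar\theta>k$ and $\ell$ if $\bar\theta<k$, so (ii) holds. The last claim follows from (5). $\square$

## 4 A simulation algorithm for the behavioral pricing problem

Persistent risk factors rule out short memory, and the threshold must then react to new information. We now compute it. Throughout this section the buyer is risk neutral and $m>0$.

### 4.1 An averaged exercise problem

Fix $k$ and $\eta\in[2^{10}M/n,\,1]$. Let $g(q)$ be the projection onto $[0,1]$ of

$$k+\frac{(q-u)^+-(\ell-q)^+}{\eta}.$$

Put $v_{n+1}=g$. For $i\le n$ and $q\in\mathbb R$, let $v_i(q)$ be the solution $\theta\in[0,1]$ of

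$$\theta=E\big[v_{i+1}\big(q+F_i(\theta)/n\big)\,\big|\,\mathcal H_i\big]. \tag{14}$$

**Proposition 3** *For every history, the function $v_i$ is well defined and nondecreasing. It is Lipschitz with constant $1/a_i$, where*

$$a_i=\eta+m(n+1-i)/n.$$

*Proof* The claim holds for $g$. Suppose that it holds for $v_{i+1}$, and hence for $\psi=E[v_{i+1}(\cdot)\mid\mathcal H_i]$.

The function $\theta-\psi(q+F_i(\theta)/n)$ is continuous and strictly increasing in $\theta$. It is nonpositive at $\theta=0$, nonnegative at $\theta=1$, and nonincreasing in $q$. So it has a unique zero, which is nondecreasing in $q$.

If $q<q'$ have solutions $\theta<\theta'$, the second argument of $\psi$ exceeds the first. Therefore

$$a_{i+1}(\theta'-\theta)\le q'-q+\frac{F_i(\theta')-F_i(\theta)}n\le q'-q-\frac mn(\theta'-\theta).\qquad\square$$

Starting from $q_1=0$, define

$$\theta_i=v_i(q_i),\qquad q_{i+1}=q_i+F_i(\theta_i)/n. \tag{15}$$

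By (14), $\theta$ is a martingale with $\theta_{n+1}=g(q_{n+1})$. Proposition 2 applies with $\varphi_i=F_i(\theta_i)$. Indeed, the variables $\hat y_{(i)}-\varphi_i$ are martingale differences, so (i) holds with $K=1$. Condition (ii) follows from the form of $g$. Thus every best response satisfies

$$d(y,\hat y)\le C(n^{-1/3}+\sqrt\eta),\qquad\text{where }\hat y_t=1\{X_t>\theta_i\}\text{ for }t\in I_i. \tag{16}$$

It remains to evaluate $\theta_i$, which is defined through up to $n$ nested equations.

### 4.2 Multilevel estimation on short blocks

Let $f$ be a function with values in $[0,1]$, whose input may include a history. A *level-$s$ estimator* of $f$ is a randomized procedure with output in $[0,1]$ and root mean square error at most $2^{-s}$ for every input. For $s\le0$ we use the constant $0$, at no cost.

We say that $f$ has *cost factor $\Gamma$ up to level $l$* if, for every integer $s\le l$, it has a level-$s$ estimator that uses at most $\Gamma8^s$ draws. Every call uses fresh randomness.

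The first step is the usual multilevel average [10, 12].

**Proposition 4** *Let $\psi(z)=Ef(z,\omega)$, where $\omega$ is obtained by one draw whose law may depend on $z$. If $f$ has cost factor $\Gamma\ge1$ up to level $l+1$, then $\psi$ has cost factor $360\,\Gamma$ up to level $l$.*

*Proof* Let $1\le s\le l$ and $L=s+1$. Write $f^{[j]}$ for the level-$j$ estimator. For $j=1,\dots,L$, average $9\cdot6^{L-j}$ independent copies of

$$f^{[j]}(z,\omega)-f^{[j-1]}(z,\omega),$$

with the same $\omega$ in both terms. Add the averages and project onto $[0,1]$.

Before projection the bias is at most $2^{-L}$. Each difference has second moment at most $9\cdot4^{-j}$, so the variance is at most $\sum_j4^{-j}6^{j-L}\le3\cdot4^{-L}$. The mean square error is thus at most $4^{-s}$.

One copy uses at most $1+\Gamma8^j+\Gamma8^{j-1}\le\frac54\Gamma8^j$ draws. The total is at most $45\,\Gamma8^L=360\,\Gamma8^s$. $\square$

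Consider a block of periods $p\le i<p'$, of length $\tau=(p'-p)/n$. We call it *short* if

$$2^{10}M\tau\le a_{p'}.$$

Let $\nu\ge0$ be the integer with $M\le2^\nu<2M$. A short block satisfies $\tau/a_{p'}\le2^{-\nu-9}$.

Start (15) in period $p$ with $q_p=q$, and denote the resulting thresholds by $\theta_i(q)$. Put

$$R(q)=\frac1{p'-p}\sum_{p\le j<p'}F_j(\theta_j(q)).$$

The volume at the end of the block is $q+\tau R(q)$. The martingale property gives

$$\theta_i(q)=E\big[v_{p'}(q+\tau R(q))\,\big|\,\mathcal H_i\big],\qquad p\le i<p'. \tag{17}$$

Table 1 turns these equations into a recursion.

**Table 1** Level-$s$ estimators on a short block. Each routine receives the relevant part of the history and returns $0$ if $s\le0$.

| Routine | Target | Procedure |
|---|---|---|
| RATE | $F_j(\theta_j(q))$ | Obtain $\tilde\theta$ from THETA at level $s+\nu+1$. Return the frequency of $X_t>\tilde\theta$ in $4^s$ continuations from $\mathcal H_j$, each with $t$ uniform in $I_j$. |
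| VOLUME | $R(q)$ | Average RATE over a uniform period $j$ of the block, as in Proposition 4. |
| NEXT | $v_{p'}(q+\tau R(q))$ | Obtain $\tilde R$ from VOLUME at level $s-\nu-8$. Estimate $v_{p'}(q+\tau\tilde R)$ at level $s+1$. |
| THETA | $\theta_i(q)$ | Average NEXT over continuations from $\mathcal H_i$, as in Proposition 4. |

**Proposition 5** *Suppose that the block is short and that $v_{p'}$ has cost factor $\Gamma\ge1$ at all levels. Put $\Gamma'=2^{12}\Gamma$. Then, at all levels, the functions $\theta_i(\cdot)$ of the block have cost factor $\Gamma'$, and $R$ has cost factor $720\cdot8^{\nu+1}\Gamma'$. In particular, $v_p=\theta_p(\cdot)$ has cost factor $\Gamma'$.*

*Proof* Suppose that all $\theta_i(\cdot)$ have cost factor $\Gamma'$ up to level $l$. This is true for $l=0$.

The error of RATE at level $s$ is at most $M2^{-s-\nu-1}+\frac12\,2^{-s}\le2^{-s}$. Its cost factor is at most $2\cdot8^{\nu+1}\Gamma'$, up to level $l-\nu-1$.

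By Proposition 4, VOLUME has cost factor $720\cdot8^{\nu+1}\Gamma'$ up to level $l-\nu-2$.

For $s\le l+6$, Proposition 3 bounds the error of NEXT by

$$\frac{\tau}{a_{p'}}\,2^{-(s-\nu-8)}+2^{-s-1}\le2^{-s}.$$

Its cost factor is at most $8\Gamma+720\cdot8^{-7}\Gamma'$.

By (17) and Proposition 4, THETA is valid up to level $l+5$, with cost factor at most

$$360\,(8\Gamma+720\cdot8^{-7}\Gamma')\le2880\,\Gamma+\Gamma'/8\le\Gamma'.$$

Induction on $l$ completes the proof. $\square$

The Lipschitz constant $1/a_i$ is large only near maturity. Blocks can therefore grow geometrically as we move back in time.

**Proposition 6** *There is an absolute constant $c$ with the following property. Given any history before period $i$, the threshold $\theta_i$ of (15) can be estimated with root mean square error at most $\eta$ from $C\eta^{-cM/m}$ draws.*

*Proof* Starting from $p'=n+1$, choose successively

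$$p=\max\big\{1,\ p'-\lfloor na_{p'}/(2^{10}M)\rfloor\big\}.$$

These blocks are short. They are nonempty because $a_{p'}\ge\eta\ge2^{10}M/n$. For every block except possibly the earliest,

$$a_p=a_{p'}+m\tau\ge a_{p'}\Big(1+\frac{m}{2^{11}M}\Big).$$

Since $a_{n+1}=\eta$ and $a_1\le2$, the number of blocks is

$$J\le1+2^{12}\frac Mm\ln\frac2\eta.$$

The function $g$ is known exactly. By Proposition 5, on every block the functions $\theta_i(\cdot)$ and $R$ have cost factor at most $C2^{12J}$.

Now run forward along the given history, starting from $\tilde q=0$. On each completed block, replace $\tilde q$ by $\tilde q+\tau\tilde R(\tilde q)$, using VOLUME at level $s$. On the block containing $i$, call THETA at level $s$ with the argument $\tilde q$.

The map $q\mapsto q+F_j(v_j(q))/n$ has slopes in $[1-M/(n\eta),\,1]\subset[0,1]$. Errors in the volume are therefore not amplified. By Minkowski's inequality they add up to at most $\sum\tau2^{-s}\le2^{-s}$ in $L^2$. Also, $q\mapsto\theta_i(q)$ is Lipschitz with constant $1/\eta$. The final error is at most $(1+1/\eta)2^{-s}$.

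Choose $s$ with $\eta^2/4<2^{-s}\le\eta^2/2$. The error is then at most $\eta$, and the number of draws is at most

$$CJ\,2^{12J}\eta^{-6}\le C\eta^{-cM/m}.\qquad\square$$

### 4.3 The pricing algorithm

**Theorem 4** *Assume (1) with $m>0$ and a risk neutral buyer. There are an absolute constant $c$ and a constant $C=C(m,M)$ such that the following holds for every $\varepsilon\in(0,1)$.*

*(a) Let $\varepsilon\ge Cn^{-1/3}$. For every strike there is a randomized, nonanticipative and feasible policy $\tilde y$ with $d(\tilde y,y)\le\varepsilon$ for every best response $y$. Running it through an entire scenario takes at most $C\varepsilon^{-cM/m}$ draws.*

*(b) Let $\alpha\varepsilon\ge Cn^{-1/3}$ and $\pi\in(0,1)$. Suppose that the seller satisfies (3), that $\mathcal X\subset[0,1]^D$ is compact, and that $Y$ is $1$-Lipschitz in $x$ for the maximum norm. From at most*

$$CD\,(\alpha\varepsilon)^{-cM/m}\ln(2/\pi)$$

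*draws and at most $C/(\alpha\varepsilon)$ sample-average versions of (4), one obtains $\hat k\in[0,1]\cup\{\infty\}$ such that, with probability at least $1-\pi$,*

$$k^{\rm pes}(\rho)\le\hat k\le k^{\rm opt}(\rho+\varepsilon).$$

*On the same event, a finite $\hat k$ is acceptable against every best response, that is, $\Phi^-(\hat k)\ge\rho$.*

*Proof* (a) Divide the periods into consecutive groups of $\lceil\eta n\rceil$ periods, the last possibly shorter. There are at most $\lceil1/\eta\rceil$ groups. At the start of each group, estimate the threshold by Proposition 6. Throughout the group, exercise whenever $X_t$ exceeds this estimate. Call the resulting policy $y^\circ$.

Let $i^\circ$ be the first period of the group containing $i$. Since $\theta$ is a martingale in $[0,1]$,

$$\frac1n\sum_iE(\theta_i-\theta_{i^\circ})^2\le\frac{\lceil\eta n\rceil-1}n\le\eta.$$

Given $\mathcal H_i$, the estimate in use is independent of the future of the actual scenario. Hence (1) gives $d(y^\circ,\hat y)\le M(\eta+\sqrt\eta)$.

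Let $\tilde y$ be the repair of $y^\circ$. For a best response $y$, the repair changes a total volume of at most $|Q(y^\circ)-Q(y)|$. By (16),

$$d(\tilde y,y)\le2\,d(y^\circ,y)\le C_1(n^{-1/3}+\sqrt\eta)$$

for some $C_1=C_1(m,M)\ge1$. Take $\eta=(\varepsilon/(2C_1))^2$. If $C$ is large enough, then $\eta\ge2^{10}M/n$ and the right side is at most $\varepsilon$. The bound on the draws follows from Proposition 6, after enlarging $c$.

(b) By Theorem 1 we can choose an equidistant grid in $[0,1]$, containing $0$ and $1$, with at most $C/(\alpha\varepsilon)$ points and the following property. If $k$ and $k'$ are at most one mesh apart, then all best responses $y,y'$ at these strikes satisfy

$$|\Phi(k,y)-\Phi(k',y')|\le\varepsilon/2. \tag{18}$$

At each grid point, run the policy of part (a), with accuracy $\alpha\varepsilon/8$, independently on $N$ simulated scenarios. Let $\hat\Phi(k)$ be the value of (4) with the expectation replaced by the sample mean. By (5), every best response satisfies $|\Phi(k,\tilde y)-\Phi(k,y)|\le\varepsilon/8$.

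The integrand $a-(a-Y)^+/\alpha$ ranges over an interval of length at most $2/\alpha$. It is Lipschitz with constant $1/\alpha$ in each of $x$ and $a$. Apply Hoeffding's inequality [9] on a net of mesh $\alpha\varepsilon/64$ in $\mathcal X\times[-1,1]$, and take a union bound over the net and the grid. A sample size

$$N\le C(\alpha\varepsilon)^{-2}\Big(D\ln\frac2{\alpha\varepsilon}+\ln\frac2\pi\Big)$$

then suffices to ensure, with probability at least $1-\pi$, that $|\hat\Phi(k)-\Phi(k,\tilde y)|\le\varepsilon/8$ at all grid points. On this event, $\hat\Phi(k)$ is within $\varepsilon/4$ of $\Phi(k,y)$ for every best response.

Let $\hat k$ be the smallest grid point with $\hat\Phi(\hat k)\ge\rho+\varepsilon/4$, or $\infty$ if there is none. If $\hat k$ is finite, then $\Phi^-(\hat k)\ge\rho$.

Conversely, suppose that $\Phi^+(k')\ge\rho+\varepsilon$, and let $k$ be the largest grid point with $k\le k'$. By (18), $\Phi^-(k)\ge\rho+\varepsilon/2$. Thus $\hat\Phi(k)\ge\rho+\varepsilon/4$ and $\hat k\le k'$.

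Multiplying the grid size, the sample size and the cost from part (a) gives the bound on the draws, since $M/m\ge1$. $\square$

*Remark 3* One draw simulates at most $T+1$ steps, and the arithmetic in Table 1 is proportional to the number of draws. If $\mathcal X$ is a polytope and $Y$ is concave and piecewise linear in $x$, the sample-average problems are linear programs with $N$ scenarios.

*Remark 4* Part (b) covers static futures hedges, uncertain demand and daily balancing with transaction costs. It also covers storages and supply contracts operated by convex combinations of finitely many given strategies. It does not optimize over all adapted storage strategies. For such sellers, Theorem 1 and part (a) reduce the bilevel problem to $O(1/(\alpha\varepsilon))$ single-level problems with a demand that can be simulated.

### 4.4 Conclusion

Under bounded conditional densities and bounded balancing costs, a long delivery period makes the behavioral pricing problem more regular. The jumps of the acceptability and the effect of the buyer's tie-breaking are of order at most $n^{-1/3}$, and this order is attained. If the densities are also bounded below, a risk neutral buyer's behavior can be computed down to this accuracy from polynomially many simulations. Their number depends neither on the horizon nor on the number of risk factors.

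Theorem 4 is a complexity result. Our proof gives a constant $c$ of the order of $10^5$, and we do not claim that the recursion is practical in this form. We have not obtained a polynomial bound for $m=0$, for risk averse buyers in markets with persistent factors, or for a seller who optimizes storages over all adapted strategies.
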